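# BIQUADRATIC OPTIMIZATION IN FIXED DIMENSIONS AND THE SIZE OF SEMIDEFINITE PROGRAMMING RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a semidefinite programming (SDP) relaxation must be to approximate, with relative error $\epsilon$, the minimum of every $n\times m$ biquadratic form over unit spheres. The constraints are arbitrary but may not depend on the form. For fixed $n$ and $m$, the sum of squares (SOS) hierarchy of Ling, Nie, Qi, and Ye has size polynomial in $1/\epsilon$. We show that polynomial size is necessary when $n,m\ge 14$. For $n=m\ge14$, every relaxation has size $\Omega(\epsilon^{-\kappa})$ for each $\kappa<\frac{n-13}{4(n-3)}$. In particular, there is a compact convex semialgebraic set with no outer SDP approximations of size polylogarithmic in $1/\epsilon$. For all $n,m\ge3$, we prove the weaker bound $\Omega(\sqrt{\log(1/\epsilon)})$. The bounds use no complexity assumption, and they carry over to separable quantum states in the same dimensions.

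**Key words.** biquadratic optimization, semidefinite programming, extension complexity, spectrahedral shadow, sum of squares, Radon transform

**AMS subject classifications.** 90C22, 90C26, 14P10

## 1. Introduction.

Consider the problem

$$p_{\min}=\min\Big\{\,b(x,y)=\sum_{i,j,k,l}b_{ijkl}x_iy_jx_ky_l\ :\ x\in\mathbb R^n,\ y\in\mathbb R^m,\ \|x\|=\|y\|=1\Big\},\tag{1.1}$$

and let $p_{\max}$ be the corresponding maximum. A lower bound $p\le p_{\min}$ has *relative error* $\epsilon$ if $p_{\min}-p\le\epsilon(p_{\max}-p_{\min})$.

We write $\mathcal S^r$ for the real symmetric matrices of order $r$, $\mathcal S^r_+$ for the positive semidefinite ones, and $\bullet$ for the standard inner product. On matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The feasible set of (1.1) is $S_{n,m}$. We identify $b$ with the element of $\mathcal S^n\otimes\mathcal S^m$ such that $b(x,y)=b\bullet(xx^T\otimes yy^T)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$ or on the relaxation.

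Problem (1.1) is used to test strong ellipticity and to study entanglement. In both applications the dimensions are given by the physical system, and one wants high accuracy. Ling, Nie, Qi, and Ye [12] observed that one SDP of order $nm$ is exact when $\min\{n,m\}=2$. For any fixed $\min\{n,m\}$, they showed that an SOS hierarchy reaches relative error $\epsilon$ with an SDP of polynomial size. Fang and Fawzi [6] improved its convergence rate from $O(1/N)$ to $O(1/N^2)$ at level $N$.

A different relaxation might be far smaller. For example, a polygon that approximates a disk within $\epsilon$ needs $\Omega(\epsilon^{-1/2})$ sides, but with auxiliary variables $O(\log(1/\epsilon))$ inequalities suffice [1]. The matrix logarithm has similarly small SDP approximations [8]. We show that no such saving is possible for (1.1) once the dimensions exceed a constant.

The closest earlier results concern exact representations. Scheiderer [16] found the first convex semialgebraic sets that are not projections of spectrahedra. Fawzi [7] proved that the set of separable states is such a set, apart from the smallest dimensions, and further examples appear in [2]. These theorems give no rate for approximations. The method of Lee, Raghavendra, and Steurer [11], applied to separable states in [10], does handle approximations, but its bounds grow with the dimension and stay bounded when the dimension is fixed. Worst-case lower bounds for the SOS hierarchy on the sphere, such as those recalled in [19], concern that hierarchy only. We know of no earlier lower bound polynomial in $1/\epsilon$ for arbitrary SDP approximations of a fixed convex semialgebraic set.

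**Contributions.** In section 2, we define the size of a relaxation, recall the upper bounds, and convert a relaxation into a factorization of translated and dilated copies of Choi's form.

In section 3, we prove the main result. If $n,m\ge6$ and $\theta=\frac4{n-5}+\frac4{m-5}<1$, then every relaxation with relative error $\epsilon$ has size $\Omega(\epsilon^{-\kappa})$ for each $\kappa<\frac{1-\theta}{4+\theta}$. Averaging over suitable affine subspaces makes an arbitrary factorization smooth. A local square root lemma, which loses only a factor nearly linear in the matrix order, then produces an SOS approximation that Choi's form does not have.

In section 4, we prove the bound $\Omega(\sqrt{\log(1/\epsilon)})$ for all $n,m\ge3$, which includes the case of elasticity. Section 5 treats separable states and quartic forms, and section 6 lists open problems.

## 2. Relaxations and factorizations.

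### 2.1. Size and error of a relaxation.

We first fix the model.

DEFINITION 2.1. *A semidefinite set of size $r$ is the image of $\mathcal L\cap\mathcal S^r_+$ under an affine map, where $\mathcal L$ is an affine subspace of $\mathcal S^r$. An SDP relaxation of* (1.1) *is a semidefinite set $R\subseteq\mathcal S^n\otimes\mathcal S^m$ containing $xx^T\otimes yy^T$ for all $(x,y)\in S_{n,m}$. It has relative error $\epsilon$ if*

$$p_{\min}-\inf_{Z\in R}b\bullet Z\le\epsilon\,(p_{\max}-p_{\min})\quad\text{for every }b.\tag{2.1}$$

*The least size of such a relaxation is denoted by $\mathrm{xc}_{n,m}(\epsilon)$.*

The data of $R$ may be arbitrary real numbers depending on $n,m,\epsilon$. Several matrix and scalar inequalities are counted by their total order. Equations and free auxiliary variables cost nothing. Indeed, if $\{Z:A_0+A(Z,t)\succeq0\text{ for some }t\}$ is nonempty and bounded, with $A$ linear, then $A(Z,t)=0$ forces $Z=0$. Hence $Z$ is an affine function of the matrix $A_0+A(Z,t)$.

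The known upper bounds are as follows.

PROPOSITION 2.2 (see [4, 6, 12]). (i) *If $\min\{n,m\}=2$, then $\mathrm{xc}_{n,m}(0)\le nm$.*

(ii) *For $2\le n\le m$ and $0<\epsilon\le1$, we have $\mathrm{xc}_{n,m}(\epsilon)\le C_n\,m\,\epsilon^{-(n-1)/2}$.*

*Proof.* Part (i) is [12, Theorem 4.1(iii)], which rests on Calderón's theorem [4].

For (ii), consider linear functionals $\Lambda$ on the $\mathcal S^m$-valued polynomial functions of degree at most $2\ell$ on the unit sphere of $\mathbb R^n$. Require $\Lambda(I)=1$ and $\Lambda(gg^T)\ge0$ for all vector polynomials $g$ of degree at most $\ell$. Their restrictions to quadratic matrix forms constitute a relaxation of size at most $C_nm\ell^{n-1}$.

By [6, Theorem 2], if a quadratic matrix form satisfies $0\preceq F\preceq I$ on the sphere and $\ell\ge Cn$, then $F+C(n/\ell)^2I$ agrees there with a sum of such terms $gg^T$. After shifting and scaling $b$, this gives relative error $C(n/\ell)^2$. ∎

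Let $\mathcal B$ be the set of biquadratic forms with $0\le b\le1$ on $S_{n,m}$. Our lower bounds use only the following consequence of (2.1):

$$b\bullet Z\ge-\epsilon\qquad\text{for all }b\in\mathcal B,\ Z\in R.\tag{2.2}$$

### 2.2. A normalized factorization.

Let $\Omega$ be the product of the closed unit balls of $\mathbb R^{n-1}$ and $\mathbb R^{m-1}$. For $w=(u,v)\in\Omega$, put

$$b(w)=b\big((1,u),(1,v)\big),\qquad \omega(w)=(1+\|u\|^2)(1+\|v\|^2)\le4.$$

The next lemma is the standard factorization theorem [9, 17], combined with a rescaling of the kind used in [3].

LEMMA 2.3. *Suppose that a relaxation of size less than $r$ satisfies* (2.2), *with $0<\epsilon\le1$. Then there are a measurable map $P:\Omega\to\mathcal S^r_+$ and matrices $B_b\in\mathcal S^r_+$, $b\in\mathcal B$, such that*

$$B_b\bullet P(w)=b(w)+\epsilon\,\omega(w),\qquad \mathrm{Tr}\,P(w)\le r,\qquad \mathrm{Tr}\,B_b\le8.\tag{2.3}$$

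*Proof.* Write $R=\varphi(\mathcal L\cap\mathcal S_+)$. By passing to the smallest face of $\mathcal S_+$ containing $\mathcal L\cap\mathcal S_+$, we may assume that $\mathcal L$ contains a positive definite matrix. For $b\in\mathcal B$, SDP duality and (2.2) give $Y\succeq0$ and $t\ge0$ such that

$$b\bullet\varphi(X)+\epsilon=Y\bullet X+t\qquad\text{for all }X\in\mathcal L.$$

Let $x,y$ be the normalizations of $(1,u),(1,v)$. Let $X(w)$ be the element of least Frobenius norm in $\mathcal L\cap\mathcal S_+$ that $\varphi$ maps to $xx^T\otimes yy^T$. This selection is semialgebraic, hence measurable. The matrices $P(w)=\omega(w)\,\mathrm{diag}(X(w),1)$ and $B_b=\mathrm{diag}(Y,t)$ satisfy the identity in (2.3), whose right side lies in $[0,8]$.

Compress all matrices to the span of the ranges of the $B_b$. A finite sum of the $B_b$ is then positive definite, so $P$ is bounded. Compress again to the span of the ranges of the $P(w)$. Neither step changes the inner products.

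The closed convex hull of $P(\Omega)$ is now compact and contains a positive definite matrix. Let $P_0$ maximize the determinant on it. Replace $P$ by $P_0^{-1/2}PP_0^{-1/2}$ and $B_b$ by $P_0^{1/2}B_bP_0^{1/2}$, so that the maximizer becomes $I$. First order optimality gives $\mathrm{Tr}(P(w)-I)\le0$. Also $\mathrm{Tr}\,B_b=B_b\bullet I\le8$, since $I$ lies in the hull. Finally, pad with zeros to order $r$. ∎

### 2.3. Test forms.

Choi [5] proved that

$$\chi(x,y)=\sum_{i=1}^3x_i^2y_i^2+2(x_1^2y_2^2+x_2^2y_3^2+x_3^2y_1^2)-2\sum_{i<j}x_ix_jy_iy_j$$

is nonnegative but not SOS. This is also Example 5.1 of [12]. For $z=(z',z'')\in\mathbb R^2\times\mathbb R^2$, put

$$f(z)=\chi\big((1,z'),(1,z'')\big).$$

The polynomial $f$ is not SOS either. In a representation $f=\sum g_i^2$, each $g_i$ would have degree at most one in $z'$ and in $z''$, and homogenization would represent $\chi$.

Let $\mathcal P_D$ be the space of polynomials on $\mathbb R^4$ of degree at most $D$ in each variable, and let $\Gamma_D=\{0,1,\dots,2D\}^4$.

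LEMMA 2.4. *For every $D\ge1$ there is $\tau_D>0$ such that every map $g$ from $\mathbb R^4$ to a Euclidean space of any dimension, with components in $\mathcal P_D$, satisfies*

$$\max_{s\in\Gamma_D}\Big|\,\|g(s)\|-\sqrt{f(s)}\,\Big|\ge\tau_D .$$

*Proof.* Otherwise $\|g_k\|^2\to f$ on $\Gamma_D$ for some sequence $g_k$. Choose a basis of $\mathcal P_D$ that is orthonormal for counting measure on $\Gamma_D$. In this basis, $\|g_k\|^2$ has a positive semidefinite Gram matrix of trace $\sum_{s}\|g_k(s)\|^2$. These traces are bounded, so a subsequence of the Gram matrices converges. Its limit defines an SOS polynomial in $\mathcal P_{2D}$ that equals $f$ on $\Gamma_D$, and hence everywhere. This is a contradiction. ∎

As in Scheiderer's work [16], we test a relaxation on translates and dilates of a non-SOS polynomial. Let $U\in\mathbb R^{2\times(n-1)}$ and $V\in\mathbb R^{2\times(m-1)}$ have orthonormal rows. Let $a=(a',a'')\in[-1,1]^4$ and $0<\delta_1,\delta_2\le1$. For $x=(x_0,\bar x)$ and $y=(y_0,\bar y)$, consider

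$$\chi\big((\delta_1x_0,\ U\bar x-x_0a'),\ (\delta_2y_0,\ V\bar y-y_0a'')\big).$$

This form is nonnegative and bounded on $S_{n,m}$ by an absolute constant. Applying Lemma 2.3 to a multiple of it, we obtain $B=B(U,V,a,\delta)\succeq0$ such that $\mathrm{Tr}\,B\le C$ and

$$\left|B\bullet P(u,v)-\delta_1^2\delta_2^2\,f\Big(\frac{Uu-a'}{\delta_1},\frac{Vv-a''}{\delta_2}\Big)\right|\le C\epsilon\qquad\text{on }\Omega.\tag{2.4}$$

The map $P$ does not depend on $U,V,a,\delta$. We may therefore choose these parameters after inspecting $P$.

## 3. A polynomial lower bound.

For $n,m\ge6$, define

$$\theta=\frac4{n-5}+\frac4{m-5},\qquad\kappa_0=\frac{1-\theta}{4+\theta}.$$

THEOREM 3.1. *Let $n,m\ge6$ satisfy $\theta<1$, and let $0<\kappa<\kappa_0$. There is $c=c(n,m,\kappa)>0$ such that, for $0<\epsilon\le1$, every SDP relaxation satisfying* (2.2) *has size at least $c\,\epsilon^{-\kappa}$. In particular,*

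$$\mathrm{xc}_{n,m}(\epsilon)\ge c\,\epsilon^{-\kappa}.$$

The condition $\theta<1$ holds for $n,m\ge14$, and also for $n\ge10$, $m\ge26$. When $n=m$, we have $\kappa_0=\frac{n-13}{4(n-3)}$. This equals $1/44$, $1/8$, and $1/5$ for $n=14$, $23$, and $53$, and it tends to $1/4$.

The proof needs two lemmas.

### 3.1. Smoothing by averaging over subspaces.

The map $P$ may oscillate at all scales. However, the test function in (2.4) is constant on the fibers of $(u,v)\mapsto(Uu,Vv)$, so we may integrate $P$ over them. For most $U$ and $V$ the result is smooth. This is the classical smoothing property of Radon transforms; see [14]. Its role here resembles that of random restrictions in [11].

Let $J(z)$ be the volume of the fiber $\{(u,v)\in\Omega:Uu=z',\,Vv=z''\}$. For $z\in[-\frac12,\frac12]^4$,

$$J(z)=c\,(1-\|z'\|^2)^{(n-3)/2}(1-\|z''\|^2)^{(m-3)/2},$$

which is smooth and positive on this cube.

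LEMMA 3.2. *Fix $0<\sigma_1<\frac{n-5}2$ and $0<\sigma_2<\frac{m-5}2$. Let $P$ be as in Lemma* 2.3, *let $0<\eta\le1$, and put $K_i=\eta^{-1/\sigma_i}$. There are $U,V$ and an $\mathcal S^r$-valued trigonometric polynomial*

$$Q(z)=\sum_{k\in\mathbb Z^4,\ \|k'\|\le K_1,\ \|k''\|\le K_2}Q_k\,e^{\mathrm ik\cdot z}$$

*with the following properties.*

(i) *$r\eta I\preceq Q(z)\preceq CrI$ for all $z\in\mathbb R^4$.*

(ii) *For all $a,\delta$ and all $z\in[-\frac12,\frac12]^4$, the matrix $B=B(U,V,a,\delta)$ satisfies*

$$\left|B\bullet Q(z)-J(z)\,\delta_1^2\delta_2^2\,f\Big(\frac{z'-a'}{\delta_1},\frac{z''-a''}{\delta_2}\Big)\right|\le C(\epsilon+r\eta).$$

*Here $C$ depends only on $n,m,\sigma_1,\sigma_2$.*

*Proof.* Let $g$ be a square integrable vector function supported in the unit ball of $\mathbb R^p$. Let $U\in\mathbb R^{2\times p}$ be uniformly distributed among the matrices with orthonormal rows. Then

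$$\mathbb E_U\int_{\mathbb R^2}\|\hat g(U^T\xi)\|^2(1+\|\xi\|)^{p-2}\,d\xi\le C\int\|g\|^2.\tag{3.1}$$

For $\|\xi\|\le1$, this follows from $\sup\|\hat g\|\le C\|g\|_{L^2}$. For the remaining part, note that $U^T\xi$ is uniform on the sphere of radius $\|\xi\|$. Polar coordinates give

$$\mathbb E_U\int_{\mathbb R^2}\|\hat g(U^T\xi)\|^2\|\xi\|^{p-2}\,d\xi=C\int_{\mathbb R^p}\|\hat g\|^2,$$

and Plancherel's theorem completes (3.1).

Extend $P$ by zero outside $\Omega$, and define

$$T(z)=\int_{\ker U\times\ker V}P(U^Tz'+u,\ V^Tz''+v)\,du\,dv.$$

This function is positive semidefinite and supported in $[-1,1]^4$, and $\hat T(\xi)=\hat P(U^T\xi',V^T\xi'')$. Apply (3.1) first in $u$ and then in $v$. Since $\|P\|_F\le r$, some choice of $U,V$ satisfies

$$\int_{\mathbb R^4}\|\hat T(\xi)\|_F^2\,(1+\|\xi'\|)^{n-3}(1+\|\xi''\|)^{m-3}\,d\xi\le Cr^2.$$

Fix this choice, and put $\varpi(\xi)=(1+\|\xi'\|)^{\sigma_1}+(1+\|\xi''\|)^{\sigma_2}$. We have $n-3-2\sigma_1>2$ and $m-3-2\sigma_2>2$. Hence the Cauchy–Schwarz inequality gives $\int\varpi\|\hat T\|_F\le Cr$.

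We next pass to integer frequencies. Let $\psi$ be smooth, compactly supported, and equal to one on $[-1,1]^4$. Then $\hat T=(2\pi)^{-4}\hat T*\hat\psi$. The function $\hat\psi$ decays faster than every power, and $\varpi(k)\le\varpi(\xi)(1+\|k-\xi\|)^{\sigma_1+\sigma_2}$. Therefore

$$\sum_{k\in\mathbb Z^4}\varpi(k)\|\hat T(k)\|_F\le C\int\varpi\|\hat T\|_F\le Cr.$$

Thus the Fourier series of $T$ on $[-\pi,\pi]^4$ converges absolutely. Truncate it to $\|k'\|\le K_1$, $\|k''\|\le K_2$. Every omitted frequency has $\varpi(k)>1/\eta$, so the truncation differs from $T$ by at most $C_1r\eta$ in norm almost everywhere. Let $Q$ be this truncation plus $(C_1+1)r\eta I$.

Now (i) holds almost everywhere. Integrating (2.4) over the fibers and using $\mathrm{Tr}\,B\le C$ gives (ii) almost everywhere. Both extend to every point by continuity. ∎

### 3.2. A local square root lemma.

We need a factorization $Q=GG^T$ in which $G$ is close to a polynomial near some point. A perturbation argument based on the least eigenvalue of $Q$ would give a radius of order $\eta$, which is too small. The following lemma depends only logarithmically on that eigenvalue. Its averaging step is the convexity argument familiar from Ronkin functions [15].

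LEMMA 3.3. *Let $Q$ be an $\mathcal S^r$-valued trigonometric polynomial on $\mathbb R^4$ with integer frequencies. Suppose that $2^{-L}\lambda I\prec Q\preceq\lambda I$ everywhere, where $L$ is a positive integer. Let $H\subset\mathbb R^4$ be finite and nonempty, and let $\beta>0$ satisfy $|k\cdot h|\le\beta$ for every frequency $k$ of $Q$ and every $h\in H$. Assume that*

$$\rho:=\frac1{5(4\pi)^4\,rL\,|H|\,\beta}\ge96 .$$

*Then, for every $D\ge0$, there are $a\in[-\frac14,\frac14]^4$, real matrices $G(h)$, $h\in H$, and a real matrix polynomial $\tilde G$ of degree at most $D$ such that*

$$Q(a+h)=G(h)G(h)^T,\qquad\|G(h)-\tilde G(h)\|\le12\sqrt\lambda\,(48/\rho)^{D+1}\qquad(h\in H).$$

*Proof.* We choose the point, bound the Schur complements near it, and then assemble the factor.

*Step 1: Choice of $a$.* Extend $Q$ to an entire function on $\mathbb C^4$, with singular values $s_1(z)\ge\dots\ge s_r(z)$. For $t>0$, put

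$$\phi_t(z)=\sum_{l=1}^r\log^+\frac{s_l(z)}t=\max_{0\le j\le r}\log\big\|{\textstyle\bigwedge^j}(Q(z)/t)\big\| .$$

This function is continuous. The second expression shows that it is subharmonic on every complex line. Hence, for real $a$ and $h\in H$,

$$d_{t,h}(a):=\frac1{2\pi}\int_0^{2\pi}\phi_t(a+\rho e^{\mathrm i\vartheta}h)\,d\vartheta-\phi_t(a)\ \ge0.$$

Let $M(\zeta)$ be the average of $\phi_t(a+\zeta h)$ over $a\in[-\pi,\pi]^4$. It is subharmonic, and by periodicity it depends only on $\operatorname{Im}\zeta$. So it is a convex function of $\operatorname{Im}\zeta$.

The frequency bound gives $M(\zeta)\le\mathrm{const}+r\beta|\operatorname{Im}\zeta|$. A convex function on $\mathbb R$ with this growth is $r\beta$-Lipschitz. Consequently, the average of $d_{t,h}$ over $[-\pi,\pi]^4$ is at most $r\beta\rho$.

Put $t_i=2^{-i}\lambda$. The cube $[-\frac14,\frac14]^4$ has relative volume $(4\pi)^{-4}$ in $[-\pi,\pi]^4$. By nonnegativity and the definition of $\rho$, it contains a point $a$ with

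$$\sum_{i=0}^{L-1}\sum_{h\in H}d_{t_i,h}(a)\le\frac15.\tag{3.2}$$

*Step 2: Schur complements.* Fix a real orthonormal eigenbasis of $Q(a)$. Let the columns of $F_i$ be the basis vectors with eigenvalues in $(t_{i+1},t_i]$, and let $E_i=[F_0\ \cdots\ F_{i-1}]$. Empty blocks are allowed. Define

$$W_i(z)=Q(z)-Q(z)E_i\big(E_i^TQ(z)E_i\big)^{-1}E_i^TQ(z).$$

Thus $W_0=Q$, $W_L=0$, and $\|W_i(a)\|\le t_i$. We claim that, for $i<L$ and $h\in H$, the function $W_i(a+\zeta h)$ is holomorphic on $|\zeta|\le\rho/2$ and

$$\|W_i(a+\zeta h)\|\le2t_i\qquad\text{for }|\zeta|\le\rho/4.\tag{3.3}$$

Fix $i$ and $h$, drop the index $i$, and regard all quantities as functions of $\zeta$. Let $j$ be the number of columns of $E$, and put $\mu=t^{-j}\det(E^TQE)$. Then $\log|\mu|\le\phi_t$, with equality at $\zeta=0$.

By (3.2), the mean of $\log|\mu|$ on $|\zeta|=\rho$ exceeds $\log|\mu(0)|$ by at most $1/5$. In Jensen's formula, a zero with $|\zeta|\le\rho/2$ would contribute at least $\log2$ to this difference. So there is no such zero, and $W$ is holomorphic on that disk.

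If $j=r$, then $W=0$. Otherwise, for complex unit vectors $p,q$ orthogonal to the columns of $E$,

$$\det(E^TQE)\;p^TWq=\det\big([E\ p]^TQ\,[E\ q]\big).$$

The right side has modulus at most $s_1\cdots s_{j+1}$. Since $WE=0$ and $E^TW=0$, the maximum of $|p^TWq|$ over such vectors is $\|W\|$. Together with $\log|\mu|\le\phi_t$, this gives

$$\log|\mu|+\log^+(\|W\|/t)\le\phi_t .$$

Take means over $|\zeta|=\rho/2$. The mean of $\log|\mu|$ equals $\log|\mu(0)|=\phi_t(a)$. The mean of $\phi_t$ is at most $\phi_t(a)+1/5$, because circular means of a subharmonic function increase with the radius.

Hence the nonnegative subharmonic function $\log^+(\|W\|/t)$ has mean at most $1/5$ on this circle. The Poisson kernel is at most $3$ on the disk of half the radius. So $\log^+(\|W\|/t)\le3/5<\log2$ for $|\zeta|\le\rho/4$, which proves (3.3).

*Step 3: The factor.* Let $|\zeta|\le\rho/48$. By (3.3) and the Schwarz lemma,

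$$\|W_i(a+\zeta h)-W_i(a)\|\le3t_i\cdot\frac{4|\zeta|}{\rho}\le\frac{t_i}4 .$$

Put $A_i=F_i^TW_iF_i$. At $a$, its eigenvalues lie in $(t_i/2,t_i]$. Therefore $\|A_i/t_i-I\|\le3/4$ at $a+\zeta h$. The binomial series defines a holomorphic symmetric matrix $A_i^{-1/2}$ there, with norm at most $2t_i^{-1/2}$.

Set $G_i=W_iF_iA_i^{-1/2}$, so that $\|G_i\|\le4\sqrt{t_i}$. One step of block Gaussian elimination gives

$$W_i-W_{i+1}=W_iF_iA_i^{-1}F_i^TW_i=G_iG_i^T.$$

Let $G(z)=[G_0\ \cdots\ G_{L-1}](a+z)$. Summing over $i$, we obtain

$$Q(a+\zeta h)=G(\zeta h)G(\zeta h)^T,\qquad\|G(\zeta h)\|^2\le16\sum_it_i\le32\lambda .$$

The same formulas define $G$ holomorphically near $0\in\mathbb C^4$, and they give real values at real points. Let $\tilde G$ be its Taylor polynomial of total degree $D$ at $0$. Then $\tilde G(\zeta h)$ is the Taylor polynomial of $\zeta\mapsto G(\zeta h)$. Cauchy's estimates on $|\zeta|\le\rho/48$ bound the remainder at $\zeta=1$ by

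$$6\sqrt\lambda\sum_{l>D}(48/\rho)^l\le12\sqrt\lambda\,(48/\rho)^{D+1}.\qquad∎$$

### 3.3. Proof of Theorem 3.1.

We first choose constants. Take $\sigma_1,\sigma_2$ as in Lemma 3.2, with $\theta':=2/\sigma_1+2/\sigma_2<1$, and take $\gamma,\alpha>0$ so that

$$\nu:=4+4\gamma+\alpha\theta'\quad\text{satisfies}\quad \nu<\alpha-1\quad\text{and}\quad\nu<1/\kappa.\tag{3.4}$$

The first inequality says that $\alpha>(5+4\gamma)/(1-\theta')$. Let $\theta'$ decrease to $\theta$, let $\gamma$ decrease to $0$, and keep $\alpha$ just above this threshold. Then $\nu$ tends to $4+5\theta/(1-\theta)=1/\kappa_0<1/\kappa$, so (3.4) can be met. Fix also an integer $D\ge1$ with $\gamma(D+1)>(\nu+1)/2$.

Suppose that a relaxation of size less than $r$ satisfies (2.2). We may assume that $r$ exceeds any prescribed constant. It suffices to prove that $\epsilon\ge c\,r^{-\nu}$.

Apply Lemma 3.2 with $\eta=r^{-\alpha}$, and put $\delta_i=r^{-1-\gamma}/K_i$. Then

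$$\delta_1^2\delta_2^2=r^{-4-4\gamma}\eta^{\theta'}=r^{-\nu}.$$

For $s\in\mathbb R^4$, write $h_s=(\delta_1s',\delta_2s'')$, and let $H=\{h_s:s\in\Gamma_D\}$. In Lemma 3.3 we can take

$$\lambda=Cr,\qquad L\le C\log r,\qquad\beta=6D\,r^{-1-\gamma}.$$

Then $\rho\ge c\,r^\gamma/\log r$, which exceeds $96$ for large $r$. The lemma gives $a$, $G$, and $\tilde G$ with

$$\|G(h_s)-\tilde G(h_s)\|\le Cr^{1/2}(r^{-\gamma}\log r)^{D+1}=o(r^{-\nu/2})\qquad(s\in\Gamma_D).\tag{3.5}$$

Here and below, $o(\cdot)$ refers to $r\to\infty$ and is uniform over relaxations.

Now take $B=B(U,V,a,\delta)$. For large $r$, all points $a+h_s$ lie in $[-\frac12,\frac12]^4$. By Lemma 3.2(ii),

$$\|B^{1/2}G(h_s)\|_F^2=B\bullet Q(a+h_s)=J(a+h_s)\,r^{-\nu}f(s)+O(\epsilon+r^{1-\alpha}).\tag{3.6}$$

We have $J(a)\ge c$ and $J(a+h_s)/J(a)=1+o(1)$. Also $r^{1-\alpha}=o(r^{-\nu})$ by (3.4). Define

$$g(s)=r^{\nu/2}J(a)^{-1/2}B^{1/2}\tilde G(h_s).$$

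Its entries belong to $\mathcal P_D$. Since $\|B^{1/2}X\|_F\le(\mathrm{Tr}\,B)^{1/2}\|X\|$ for every $X$, relations (3.5) and (3.6) imply

$$\max_{s\in\Gamma_D}\Big|\,\|g(s)\|_F-\sqrt{f(s)}\,\Big|\le C\sqrt{\epsilon r^\nu}+o(1).$$

By Lemma 2.4, the left side is at least $\tau_D$. Hence $\epsilon r^\nu\ge c$ for large $r$. Since $\nu<1/\kappa$, the theorem follows. ∎

*Remark.* Theorem 3.1 and Proposition 2.2(ii) show that $\log\mathrm{xc}_{n,m}(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$, for fixed $n,m\ge6$ with $\theta<1$. In these dimensions the size of the SOS relaxation is bounded by a polynomial in the least possible size. The degree of that polynomial depends on $n$ and $m$.

## 4. A lower bound for all $n,m\ge3$.

In small dimensions, Lemma 3.2 gives too little smoothness. We use instead the fact that the factorization can be chosen semialgebraic, with controlled complexity. This makes Scheiderer's generic point argument [16] quantitative, in the spirit of Yomdin's derivative bounds for semialgebraic functions [18].

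THEOREM 4.1. *There is an absolute constant $c>0$ such that, for all $n,m\ge3$ and $0<\epsilon\le1$, every SDP relaxation satisfying* (2.2) *has size at least $c\sqrt{\log(1/\epsilon)}$.*

We use Milnor's bound [13]: a subset of $\mathbb R^k$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components.

*Proof.* Let the size be less than $r$, and apply Lemma 2.3. Set all coordinates of $u$ and $v$ except the first two equal to zero, and let $U,V$ be the corresponding coordinate projections. We regard $P$ as a function of $w\in[0,\frac12]^4$.

*Step 1: An algebraic selection.* Let $\Pi$ be the orthogonal projection of $\mathcal S^r$ onto the span of the $B_b$. By (2.3), $\Phi(w)=\Pi P(w)$ is a polynomial map of degree at most four, so it extends to $\mathbb R^4$. Put $\eta=\epsilon/r$, and let $X(w)$ be the unique minimizer of

$$\|\Pi X-\Phi(w)\|_F^2+\eta^2\|X\|_F^2\quad\text{subject to}\quad X\succeq0.$$

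Comparison with $P(w)$ shows that

$$\|X(w)\|_F\le r,\qquad\|\Pi X(w)-\Phi(w)\|_F\le\epsilon\qquad\text{on }[0,\tfrac12]^4.$$

Thus (2.4) holds on this cube with $X$ in place of $P$.

Put $G(w)=X(w)^{1/2}$. By the optimality conditions, a matrix $G$ equals $G(w)$ if and only if there are $H_1,H_2\in\mathbb R^{r\times r}$ such that

$$G=H_1H_1^T,\qquad\Pi(G^2)-\Phi(w)+\eta^2G^2=H_2H_2^T,\qquad G^2\bullet H_2H_2^T=0.\tag{4.1}$$

*Step 2: Third differences.* Fix $0<\delta\le1/16$. Let $g(t)$ be one entry of $G$ along a line parallel to a coordinate axis, and write $\Delta g(t)=g(t+\delta)-g(t)$.

For $j\le2$ and $\ell\in\mathbb R$, the set $\{t:\Delta^jg(t)>\ell\}$ is the projection of an algebraic set. That set is defined by at most three copies of (4.1) and one equation $(\Delta^jg-\ell)\xi^2=1$. These have degree at most four and involve at most $9r^2+2$ variables. Hence every such superlevel set is a union of at most $N=4\cdot7^{9r^2+1}$ intervals.

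Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. Shifting a union of $N$ intervals by $\delta$ changes it on a set of measure at most $2N\delta$. Integration over $\ell\in[-M,M]$ gives

$$\int_{\mathbb R}\big|\Delta[\Delta^jg]_M\big|\,dt\le4MN\delta .$$

Put $\mu=1/(25000r^2)$, $M_0=\sqrt r$, and $M_{j+1}=4M_jN\delta/\mu$. By Markov's inequality, the set

$$\mathcal N_j=\big\{t:\ |\Delta[\Delta^jg]_{M_j}(t)|>M_{j+1}\big\}$$

has measure at most $\mu$.

Suppose that $|g|\le M_0$ at $t,t+\delta,t+2\delta,t+3\delta$, as is the case inside the cube. Suppose also that $t+i\delta\notin\mathcal N_j$ for all $i,j\ge0$ with $i+j\le2$. By induction on $j$, no truncation takes effect at these points, and $|\Delta^3g(t)|\le M_3$. The second assumption excludes a set of $t$ of measure at most $6\mu$.

Choose $a$ uniformly in $[0,\frac14]^4$, so that $a+\delta\Gamma_2\subset[0,\frac12]^4$. A function on $\Gamma_2$ has $1000$ third differences along coordinate axes. For each entry of $s\mapsto G(a+\delta s)$, each of them exceeds $M_3$ in modulus with probability at most $24\mu$. Since $24000r^2\mu<1$, there is a point $a$ for which all of them are at most $M_3\le e^{Cr^2}\delta^3$.

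*Step 3: Comparison with Choi's form.* The functions on $\Gamma_2$ whose third differences along all axes vanish are exactly the restrictions of $\mathcal P_2$. By equivalence of norms on the quotient space, there is a matrix $\tilde G$ with entries in $\mathcal P_2$ such that

$$\|G(a+\delta s)-\tilde G(s)\|_F\le e^{Cr^2}\delta^3\qquad(s\in\Gamma_2).$$

Take $B$ from (2.4) with this $a$ and with $\delta_1=\delta_2=\delta$. Then

$$\|B^{1/2}G(a+\delta s)\|_F^2=\delta^4f(s)+O(\epsilon).$$

Lemma 2.4, applied to $\delta^{-2}B^{1/2}\tilde G$, yields

$$\tau_2\le C\sqrt\epsilon\,\delta^{-2}+e^{C_2r^2}\delta$$

with absolute constants $C,C_2$. Choosing $\delta=\min\{\frac1{16},\frac{\tau_2}2e^{-C_2r^2}\}$ gives $\epsilon\ge e^{-Cr^2}$. ∎

Together with Proposition 2.2(i), this determines when accuracy can be increased without increasing the size.

COROLLARY 4.2. *For $n,m\ge2$, the quantity $\mathrm{xc}_{n,m}(\epsilon)$ stays bounded as $\epsilon\to0$ if and only if $\min\{n,m\}=2$.*

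## 5. Some consequences.

The constant in Theorem 3.1 can be made independent of the dimensions.

COROLLARY 5.1. *For every $0<\kappa<1/4$ there are $n_0$ and $c>0$ such that $\mathrm{xc}_{n,m}(\epsilon)\ge c\,\epsilon^{-\kappa}$ for all $n,m\ge n_0$ and $0<\epsilon\le1$.*

*Proof.* Choose $n_0\ge14$ with $\kappa<\frac{n_0-13}{4(n_0-3)}$. Projection onto the first $n_0$ coordinates of $x$ and of $y$ sends a relaxation to a relaxation. It preserves the size and property (2.2). Now apply Theorem 3.1. ∎

Let $\mathrm{Sep}_{n,m}$ be the convex hull of the matrices $xx^*\otimes yy^*$, where $x\in\mathbb C^n$ and $y\in\mathbb C^m$ are unit vectors. For $n,m\ge3$, the next result is a quantitative form of Fawzi's theorem [7].

COROLLARY 5.2. *Fix $n,m\ge3$. Let $R\supseteq\mathrm{Sep}_{n,m}$ be a semidefinite set of Hermitian matrices, all within trace distance $\epsilon\in(0,1]$ of $\mathrm{Sep}_{n,m}$. Then $R$ has size $\Omega(\sqrt{\log(1/\epsilon)})$. If $n,m,\kappa$ are as in Theorem* 3.1, *then it has size $\Omega(\epsilon^{-\kappa})$.*

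*Proof.* Regard $b\in\mathcal B$ as a real symmetric matrix of order $nm$. Since $b\in\mathcal S^n\otimes\mathcal S^m$,

$$\mathrm{Tr}\big(b\,(xx^*\otimes yy^*)\big)=b\bullet\big(\operatorname{Re}(xx^*)\otimes\operatorname{Re}(yy^*)\big).$$

Both real parts are positive semidefinite, so this is nonnegative. The set $\mathcal B$ is bounded, and hence $\mathrm{Tr}(bZ)\ge-C\epsilon$ on $R$. The orthogonal projection of $R$ onto $\mathcal S^n\otimes\mathcal S^m$ is therefore a relaxation satisfying (2.2) with $C\epsilon$ in place of $\epsilon$. Apply Theorems 3.1 and 4.1. ∎

COROLLARY 5.3. *Fix $n,m\ge3$. Let $R$ be a semidefinite set of symmetric fourth order tensors containing $z^{\otimes4}$ for every unit vector $z\in\mathbb R^{n+m}$. Suppose that $q\bullet Z\ge-\epsilon$ on $R$ for every quartic form $q$ with $0\le q\le1$ on the unit sphere. Then the size bounds of Corollary* 5.2 *hold. In particular, polynomial size in $1/\epsilon$ is necessary for quartic forms in $28$ or more variables.*

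*Proof.* For $b\in\mathcal B$, the quartic form $4b(x,y)$ lies between $0$ and $1$ on the unit sphere of $\mathbb R^{n+m}$. Let $(x,y)\in S_{n,m}$ and $z=(x,y)/\sqrt2$. The adjoint of the map $b\mapsto4b$ sends $z^{\otimes4}$ to $xx^T\otimes yy^T$. So the image of $R$ is a relaxation satisfying (2.2). ∎

## 6. Conclusion and open problems.

We have bounded from below the size of every SDP relaxation of (1.1) whose constraints are independent of the objective. For fixed $n,m\ge14$, the polynomial dependence on $1/\epsilon$ of the SOS scheme in [12] cannot be made subpolynomial. For all $n,m\ge3$, the size is $\Omega(\sqrt{\log(1/\epsilon)})$. These are bounds on formulations, and they do not limit the running time of other algorithms.

Two gaps remain. First, Theorem 3.1 does not apply when $3\le\min\{n,m\}\le9$, or to finitely many further pairs. For $n=m=3$, the least size lies between $c\sqrt{\log(1/\epsilon)}$ and $C/\epsilon$. Does the strong ellipticity problem have relaxations of polylogarithmic size?

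Second, our exponent is below $1/4$, while the exponent of the SOS hierarchy is at most $(\min\{n,m\}-1)/2$. Must the optimal exponent grow with $\min\{n,m\}$, or are there relaxations of size $C(n,m)\,\epsilon^{-C_0}$ with an absolute constant $C_0$?

## REFERENCES

[1] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[2] M. Bodirsky, M. Kummer, and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312, 2022.

[3] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program., 153 (2015), pp. 179–199.

[4] A.P. Calderón, *A note on biquadratic forms*, Linear Algebra Appl., 7 (1973), pp. 175–177.

[5] M.-D. Choi, *Positive semidefinite biquadratic forms*, Linear Algebra Appl., 12 (1975), pp. 95–100.

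[6] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program., 190 (2021), pp. 331–360.

[7] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$*, Comm. Math. Phys., 386 (2021), pp. 1319–1335.

[8] H. Fawzi, J. Saunderson, and P.A. Parrilo, *Semidefinite approximations of the matrix logarithm*, Found. Comput. Math., 19 (2019), pp. 259–296.

[9] J. Gouveia, P.A. Parrilo, and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[10] A.W. Harrow, A. Natarajan, and X. Wu, *Limitations of semidefinite programs for separable states and entangled games*, Comm. Math. Phys., 366 (2019), pp. 423–468.

[11] J.R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proceedings of the 47th ACM Symposium on Theory of Computing, 2015, pp. 567–576.

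[12] C. Ling, J. Nie, L. Qi, and Y. Ye, *Biquadratic optimization over unit spheres and semidefinite programming relaxations*, SIAM J. Optim., 20 (2009), pp. 1286–1310.

[13] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc., 15 (1964), pp. 275–280.

[14] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, Philadelphia, 2001.

[15] M. Passare and H. Rullgård, *Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope*, Duke Math. J., 121 (2004), pp. 481–507.

[16] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[17] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

[18] Y. Yomdin, *Volume growth and entropy*, Israel J. Math., 57 (1987), pp. 285–300.

[19] *Positive polynomials on the sphere: Average-case degree bounds for sum-of-squares representations*, preprint, arXiv:2612.39852.
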